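# A Short Proof of the Interior-Point Regret Bound for Bandit Linear Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the theorem of Abernethy, Hazan, and Rakhlin that the algorithm SCRiBLe has expected regret at most $nL\sqrt{8\vartheta T\log T}+2L$. The proof rests on one observation: along any line, the slope of a self-concordant function plus or minus the square root of its curvature is nondecreasing. The plus sign bounds the cost of a round, and the minus sign shows that the plays are feasible. We need no estimate of the distance between iterates, no comparison of Hessians in terms of distance, and no convex duality. The algorithm, learning rate, and constants are the original ones, and the original restriction on the horizon is dropped.**

***Index Terms*—Bandit feedback, online linear optimization, regret, self-concordant barriers.**

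## I. Introduction

The bandit problem, which goes back to Robbins [1], asks a learner to act well while seeing only the cost of the actions it takes. Auer *et al.* [2] showed that, with finitely many actions, regret of order $\sqrt T$ is attainable even when an adversary chooses the costs. Dani *et al.* [3] reached this rate, up to logarithms, for linear costs on a convex set. Abernethy, Hazan, and Rakhlin [4], [5] then attained it in polynomial time with SCRiBLe, which uses a self-concordant barrier both to regularize and to explore. Their analysis draws on the theory of interior-point methods. We show that the definition of a barrier and a little one-variable calculus suffice.

### A. Linear Losses and Bandit Feedback

Let $\mathcal K\subset\mathbb R^n$ be compact and convex with nonempty interior. An adversary fixes $f_1,\dots,f_T\in\mathbb R^n$ in advance. In round $t$ the learner picks a random point $y_t\in\mathcal K$ and sees only the number $f_t^\top y_t$. Its regret against $u\in\mathcal K$ is

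$$\mathrm{Regret}^u=\sum_{t=1}^T f_t^\top(y_t-u).$$

### B. Earlier Analyses

SCRiBLe maintains a point $x_t$, and its loss estimate is small only in the norm given by the Hessian of the barrier at $x_t$. An analysis must therefore show that the curvature does not collapse on the way to $x_{t+1}$. This looks circular: short steps preserve curvature, but it is curvature that keeps the steps short. The proofs we know resolve the difficulty in one of three ways.

1) *Bounding the step.* The original proof [5] and the textbook treatment [6] reduce regret to the movement of the iterates. They then apply a theorem on how far the minimizer of a self-concordant function can move. In [5] that theorem is quoted from the analysis of Newton's method.

2) *Bounding a divergence.* One can instead decompose the regret using Bregman divergences and bound these from below, as Ito and Takemura do for an extension of SCRiBLe [7, Lemmas 1 and 4]. The standard way to get such a bound is to estimate curvature as a function of distance, integrate twice, and optimize the resulting expression [8, Sec. 9.6].

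3) *Passing to the dual.* Bubeck [9] and Lévy *et al.* [10, Sec. 5] work with the Fenchel conjugate of the barrier. This requires the theorem that the conjugate is self-concordant, followed by a local quadratic bound on its divergence.

Each route also calls on two further results of Nesterov and Nemirovskii [11]: the Dikin ellipsoid lies in $\mathcal K$, and the barrier grows logarithmically toward the boundary.

### C. Our Results

We compare curvature with *slope* rather than with distance, and the circularity disappears. On the segment from $x_t$ to $x_{t+1}$, the slope of the new objective is known in advance: it starts small and rises to zero. Self-concordance says precisely that the square root of the curvature changes no faster than the slope. The curvature is thus bounded below on the whole segment, whatever its length, and Taylor's formula finishes the round. The same observation gives the containment of the Dikin ellipsoid. Without importing any lemma, we obtain the following.

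1) *Result 1:* The bandit bound of [5, Theorem 5.1], for every horizon (Theorem 4.1).
2) *Result 2:* The full-information bound of [5, Theorem 4.1], with its threshold $1/4$ relaxed to $1/2$ (Proposition 3.1).

Our contribution is the argument, and much of what surrounds it is known. The algorithm, the unbiasedness calculation, and the shift of the comparator come from [4], [5]. Following the minimum of the regularized objective is a standard device [12], [13]. The statements of Lemmas 2.2 and 2.3 are classical, the former with a sharper constant [8], [11]. The proof of Lemma 2.3(b) is the usual one, found for example in [14, Proposition 1]. Lemma 2.1 can be read as a one-dimensional form of the self-concordance of the conjugate [11]. What we have not seen elsewhere is its direct use to prove Lemmas 2.2 and 2.3(a).

Section II contains the calculus, Section III treats full information, and Section IV proves the bandit bound.

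## II. Convex Optimization: Self-Concordant Barriers Along a Line

### A. Definitions

*Definition 2.1:* Let $\mathcal R:\mathrm{int}(\mathcal K)\to\mathbb R$ be a $C^3$ function that has positive definite Hessian and tends to $+\infty$ at the boundary of $\mathcal K$. It is a *$\vartheta$-self-concordant barrier* if every restriction $\phi(s)=\mathcal R(x+sh)$ to a line satisfies

$$|\phi'''|\le 2(\phi'')^{3/2} \tag{1}$$

and

$$(\phi')^2\le\vartheta\,\phi''. \tag{2}$$

This is the definition used in [5]. We fix such an $\mathcal R$. The local norm at $x\in\mathrm{int}(\mathcal K)$ and its dual are

$$\|h\|_x=\sqrt{h^\top\nabla^2\mathcal R(x)\,h},\qquad \|g\|_x^*=\sqrt{g^\top[\nabla^2\mathcal R(x)]^{-1}g}.$$

A *tilt* is the sum of $\mathcal R$ and an affine function. It has the same Hessian as $\mathcal R$ and satisfies (1). It is strictly convex and diverges at the boundary of a bounded set, so it has a unique minimizer in $\mathrm{int}(\mathcal K)$, where its gradient vanishes.

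### B. Slope Controls Curvature

*Lemma 2.1:* Let $F$ be a tilt, let $h\ne0$, and let $\phi(s)=F(x+sh)$. Then $\phi'+\sqrt{\phi''}$ and $\phi'-\sqrt{\phi''}$ are both nondecreasing.

*Proof:* Their derivatives are $\phi''\pm\phi'''/(2\sqrt{\phi''})$, which are nonnegative by (1). ■

The plus sign shows that a tilt with a small gradient has little room to decrease.

*Lemma 2.2:* If $F$ is a tilt and $\|\nabla F(x)\|_x^*\le a<1$, then

$$\min F\ \ge\ F(x)-\frac{a^2}{2(1-a)^2}.$$

*Proof:* Let $x+h$ be the minimizer of $F$. We may assume $h\neq0$. Put $\phi(s)=F(x+sh)$ and $r=\|h\|_x=\sqrt{\phi''(0)}$. Then $\phi'(0)\ge-ar$ by Cauchy–Schwarz, and $\phi'(s)\le\phi'(1)=0$ on $[0,1]$ by convexity. On this interval, Lemma 2.1 gives

$$\sqrt{\phi''(s)}\ \ge\ \phi'(s)+\sqrt{\phi''(s)}\ \ge\ \phi'(0)+r\ \ge\ (1-a)r. \tag{3}$$

Applying Taylor's formula and then minimizing over $r$, we get

$$\phi(1)-\phi(0)\ \ge\ -ar+\tfrac12(1-a)^2r^2\ \ge\ -\frac{a^2}{2(1-a)^2}.\qquad■$$

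### C. The Dikin Ellipsoid and the Growth of the Barrier

The two remaining facts come from the two possible signs of

$$\big(e^{-\phi/c}\big)''=c^{-2}\big((\phi')^2-c\,\phi''\big)\,e^{-\phi/c},\qquad c>0. \tag{4}$$

*Lemma 2.3:* Let $x\in\mathrm{int}(\mathcal K)$.

(a) If $\|h\|_x=1$, then $x+h\in\mathcal K$.

(b) If $u\in\mathcal K$ and $0\le s<1$, then $\mathcal R(x+s(u-x))\le\mathcal R(x)+\vartheta\log\frac1{1-s}$.

*Proof:* (a) Let $x+bh$, with $b>0$, lie on the boundary of $\mathcal K$. Choose a tilt $F$ for which $\phi(s)=F(x+sh)$ has $\phi(0)=0$ and $\phi'(0)=1$. Then $\phi'-\sqrt{\phi''}$ vanishes at $0$, so it is nonnegative on $[0,b)$ by Lemma 2.1. By (4), $e^{-\phi}$ is convex there, and hence lies above its tangent $1-s$. Since $e^{-\phi(s)}\to0$ as $s\uparrow b$, we conclude that $b\ge1$.

(b) Let $\phi(s)=\mathcal R(x+s(u-x))$. By (2) and (4), $e^{-\phi/\vartheta}$ is concave on $[0,1)$. It is also positive, so $e^{-\phi(s)/\vartheta}\ge(1-s)\,e^{-\phi(0)/\vartheta}$. Take logarithms. ■

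## III. Regret With Full Information

Given $\eta>0$ and loss vectors $g_1,g_2,\dots$, Follow the Regularized Leader chooses

$$x_t=\arg\min_{x}\Big[\mathcal R(x)+\eta\sum_{j<t}g_j^\top x\Big]. \tag{5}$$

The following bound is deterministic, so the $g_t$ may depend on the iterates in any way.

*Proposition 3.1:* If $\eta\|g_t\|_{x_t}^*\le\frac12$ for all $t$, then every $z\in\mathrm{int}(\mathcal K)$ satisfies

$$\sum_{t=1}^T g_t^\top(x_t-z)\ \le\ 2\eta\sum_{t=1}^T\|g_t\|_{x_t}^{*2}+\frac{\mathcal R(z)-\mathcal R(x_1)}{\eta}.$$

*Proof:* Consider the tilts

$$F_t(x)=\mathcal R(x)+\eta\sum_{j\le t}g_j^\top(x-x_j),\qquad F_0=\mathcal R.$$

Since $x_t$ minimizes $F_{t-1}$, we have $F_t(x_t)=\min F_{t-1}$ and $\nabla F_t(x_t)=\eta g_t$. Lemma 2.2 therefore gives

$$\min F_t\ \ge\ \min F_{t-1}-2\eta^2\|g_t\|_{x_t}^{*2}.$$

Summing over $t$ yields $F_T(z)\ge\mathcal R(x_1)-2\eta^2\sum_t\|g_t\|_{x_t}^{*2}$, which rearranges to the claim. ■

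## IV. Bandit Feedback

### A. The Algorithm

SCRiBLe runs (5) on estimates of the losses. The following is [5, Algorithm 4], with the random sign and axis combined into one vector $v_t$.

**Algorithm 1** SCRiBLe

Input: $\eta>0$ and a $\vartheta$-self-concordant barrier $\mathcal R$. For $t=1,\dots,T$:

1. Compute $x_t$ from (5) with $g_j=\tilde f_j$.
2. Find orthonormal eigenvectors $e_1,\dots,e_n$ of $H_t=\nabla^2\mathcal R(x_t)$, with eigenvalues $\lambda_1,\dots,\lambda_n$.
3. Draw $v_t$ uniformly from the $2n$ vectors $\pm\lambda_i^{-1/2}e_i$.
4. Play $y_t=x_t+v_t$, observe $f_t^\top y_t$, and set $\tilde f_t=n\,(f_t^\top y_t)\,H_tv_t$.

### B. Main Result

*Theorem 4.1:* Let $\mathcal R$ be a $\vartheta$-self-concordant barrier on $\mathcal K$, let $T\ge2$ and $L>0$, and suppose that $|f_t^\top x|\le L$ for all $x\in\mathcal K$ and all $t$. With $\eta=\sqrt{\frac{\vartheta\log T}{2n^2L^2T}}$, SCRiBLe plays only points of $\mathcal K$, and for every $u\in\mathcal K$,

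$$\mathbb E[\mathrm{Regret}^u]\ \le\ nL\sqrt{8\vartheta T\log T}+2L.$$

This is [5, Theorem 5.1] without its hypothesis $T/\log T>8\vartheta$.

*Proof:* We have $\|v_t\|_{x_t}=\|H_tv_t\|_{x_t}^*=1$. Hence $y_t\in\mathcal K$ by Lemma 2.3(a), and so $\|\tilde f_t\|_{x_t}^*\le nL$.

Put $a=\eta nL$. Then $\vartheta\log T=2a^2T$, and the claimed bound equals $4anLT+2L$. The regret never exceeds $2LT$, so we may assume $a\le\frac12$.

Write $\mathbb E_t$ for expectation given the first $t-1$ rounds. By construction, $\mathbb E_t v_t=0$ and $\mathbb E_t[v_tv_t^\top]=H_t^{-1}/n$. Therefore

$$\mathbb E_t\,y_t=x_t,\qquad \mathbb E_t\,\tilde f_t=nH_t\,\mathbb E_t\big[v_t(x_t+v_t)^\top\big]f_t=f_t. \tag{6}$$

Let $z=u+(x_1-u)/T$, a nonrandom interior point. Replacing $u$ by $z$ changes the comparator's loss by at most $2L/T$ per round, and Lemma 2.3(b) gives $\mathcal R(z)-\mathcal R(x_1)\le\vartheta\log T$. Thus

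$$
\begin{aligned}
\mathbb E[\mathrm{Regret}^u]&\le\mathbb E\sum_{t=1}^T f_t^\top(y_t-z)+2L\\
\text{(by (6))}\quad&=\mathbb E\sum_{t=1}^T\tilde f_t^\top(x_t-z)+2L\\
\text{(Proposition 3.1)}\quad&\le\frac{2a^2T+\vartheta\log T}{\eta}+2L\\
&=4anLT+2L.\qquad■
\end{aligned}
$$

*Inexact minimization:* The argument tolerates errors in solving (5). Assume the horizon condition of [5], which says $a<\frac14$. For $t\ge2$, let $x_t$ be any interior point, determined by the past, with $\|\nabla F_{t-1}(x_t)\|_{x_t}^*\le a/3$. Then $F_t(x_t)\ge\min F_{t-1}$ and $\|\nabla F_t(x_t)\|_{x_t}^*\le4a/3\le\frac13$. By Lemma 2.2, the minimum falls in each round by at most

$$\frac{(4a/3)^2}{2(2/3)^2}=2a^2.$$

The bound of Theorem 4.1 therefore holds unchanged.

## V. Conclusion

We have derived the regret bound for SCRiBLe, with its original constants, directly from the two inequalities that define a self-concordant barrier. The step that earlier proofs handle through Newton's method, integrated Hessian estimates, or duality is reduced to the single line (3).
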